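# Matching the Clairvoyant Regret–Violation Trade-off in Constrained Contextual Bandits with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits with one long-term constraint, adversarial contexts, and rewards and costs learned through online regression. Regret is measured against the best allocation that is feasible over the whole horizon in hindsight, a benchmark that is unattainable in the worst case. We show that when violation is measured on every time window, a learner can nearly match a clairvoyant on each individual context sequence. Suppose some allocation, chosen with knowledge of the model and of all contexts, has regret at most $G\ge0$ and window violation at most $B$. Given $B$ and $\eta\in(0,1]$, our algorithm has regret at most $(1+\eta)G+O(\sqrt{KTU_T})$ and window violation $\widetilde O((B+1)/\eta+\sqrt{KTU_T})$, where $U_T$ bounds the regression error. No margin condition is needed. Earlier methods lose order $\sqrt{BT}$ against such comparators. The factor $1/\eta$ and one logarithm are necessary. So is the restriction to one constraint: with two, every learner loses $\Omega(\sqrt{BT})$, even when $G=0$ and the model is known.

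## 1 Introduction

A long-term constraint lets a decision maker spend on some contexts and save on others. With adversarial contexts, no online algorithm can always make these transfers correctly, since it cannot tell whether better opportunities are coming (Mannor et al., 2009; Immorlica et al., 2022; Slivkins et al., 2023, Remark 2.2).

Sarkar and Sinha (2026) obtain $\widetilde O(\sqrt{KTU_T})$ regret and violation under adversarial contexts by using a benchmark that makes no transfers: it must be feasible at each context separately. This benchmark can be far from optimal. Suppose odd rounds have reward $0$ and cost $-1$, while even rounds offer an optional reward $1$ at cost $1$. The per-context benchmark earns nothing. Accepting every offer earns about $T/2$ and never exceeds the constraint by more than $1$ on any interval.

We return to the hindsight benchmark and ask what can be achieved on a given context sequence. We measure violation by the largest total cost on any time interval. Each sequence then has a *clairvoyant trade-off*. Let $\mathsf{Gap}(B)$ be the smallest regret, truncated at zero, of any allocation with violation at most $B$. No algorithm can beat this trade-off, whatever it knows. Our main result is that a bandit learner nearly attains it.

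**Contributions.**

1. On every context sequence, including adaptively chosen ones, our algorithm has regret at most $(1+\eta)\mathsf{Gap}(B)+O(\sqrt{KTU_T})$ and violation $\widetilde O((B+1)/\eta+\sqrt{KTU_T})$ (Theorem 6). In particular, if a clairvoyant can keep both metrics below $D$, a learner given $D$ keeps both below $\widetilde O(D+\sqrt{KTU_T})$ (Corollary 7).
2. As a special case, we get square-root rates against the best policy that is feasible *on average* under an unknown context law, without a Slater condition. These rates survive corruption and local reordering of the contexts (Corollary 8).
3. If violation has a fixed price, or the constraint is a hard budget, the algorithm need not be given $B$ (Theorem 9 and Corollary 10).
4. The dependence on $B$, $\eta$ and $\mathsf{Gap}(B)$ is optimal up to logarithmic factors, and the result fails for two constraints (Theorem 11).

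### 1.1 Related Work

**Table 1.** Guarantees against the stated comparator. Logarithms in $T$ and the dependence on $K$ and $U_T$ are omitted.

| Work | Comparator | Loss to comparator | Violation | Setting |
|---|---|---|---|---|
| Guo and Liu (2024) | Feasible on average | $T^{3/4}$ | $T^{3/4}$ | I.i.d.; no margin |
| Sarkar and Sinha (2026) | Feasible at each context | $\sqrt T$ | $\sqrt T$ | Adversarial contexts; no margin |
| Braverman et al. (2025) | Class $\Pi$, within $B$ of even pacing | $\sqrt{BT}+\sqrt{T\log\lvert\Pi\rvert}$ | Hard budget | Adversarial; bounded reward-to-cost ratio |
| Braverman et al. (2026) | Class $\Pi$, within $B$ of a schedule | $(B+\sqrt T)\sqrt{\log\lvert\Pi\rvert}$ | Budgeted | Adversarial; full information |
| **This work** | **Every allocation with window violation at most $B$** | $\eta\,\mathsf{Gap}(B)+\sqrt T$ | $(B+1)/\eta+\sqrt T$ | Adversarial contexts; no margin |

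**Constrained contextual bandits.** Slivkins et al. (2023) and Guo and Liu (2024) extend the regression reduction of Foster and Rakhlin (2020) to i.i.d. contexts with constraints. Without a margin their rates are $T^{3/4}$. Guo et al. (2025) and Ben Yahmed (2026) reach $\sqrt T$ for i.i.d. contexts using optimistic estimates. Yu et al. (2026) remove Slater's condition in online convex optimization with stochastic constraints. From Sarkar and Sinha (2026) we take the model and the idea of accumulating predicted costs.

**Comparators with bounded imbalance.** Neely (2010) and Liakopoulos et al. (2019) compete with comparators that are feasible on short windows. Braverman et al. (2025) compete with strategies close to even pacing. They obtain a $\sqrt{BT}$ term and prove a matching lower bound for window benchmarks. Our result replaces $T$ in this term by the comparator's own suboptimality $\mathsf{Gap}(B)$.

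Braverman et al. (2026) obtain linear dependence on $B$ against a finite expert class under full information. This is the closest result to our Corollary 8, where the comparator is a fixed-price policy. It does not give Theorem 6, whose comparators are all allocations: even the deterministic ones have $\log|\Pi|=T\log K$. Balseiro et al. (2023) analyze dual mirror descent with observed rewards and costs under several specific input models.

**Price controllers.** Our controller combines known ingredients. Exponential Lyapunov functions are used by Neely (2007) and Sinha and Vaze (2024). Adding a learned multiplier to a queue-based price appears in stochastic network control (Huang and Neely, 2011; Huang et al., 2014). Balseiro et al. (2022) study proportional–integral pacing. Our contribution is a deterministic inequality (Lemma 3 and Proposition 5) that charges the movement of the price to the suboptimality of the comparator.

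## 2 Problem Formulation

In each round $t\le T$, an adversary who sees the past reveals a context $x_t$. The learner chooses $\pi_t\in\Delta_K$, draws an action $a_t\sim\pi_t$, and observes a reward and a cost in $[-1,1]$.

**Assumption 1 (Realizability).** There are functions $f^\star,g^\star$ with values in $[-1,1]$, belonging to known classes, such that the reward and cost have means $f^\star(x_t,a_t)$ and $g^\star(x_t,a_t)$ conditionally on the past, $x_t$ and $a_t$.

We write $f^\star(x)$ and $g^\star(x)$ for the corresponding vectors in $\mathbb R^K$, and $y^+=\max\{y,0\}$.

### 2.1 Offline Benchmarks

Fix the realized contexts. An *allocation* is any sequence $\nu\in\Delta_K^T$. Its reward and its *window violation* are
$$
\mathsf{Rew}(\nu)=\sum_{t=1}^T\langle f^\star(x_t),\nu_t\rangle,\qquad
\mathsf{CCV}^{w}(\nu)=\max_I\sum_{t\in I}\langle g^\star(x_t),\nu_t\rangle,
$$
where $I$ ranges over all intervals of $[T]$, including the empty one. Define
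$$
\mathsf{OPT}=\max\Big\{\mathsf{Rew}(\nu):\sum_t\langle g^\star(x_t),\nu_t\rangle\le0\Big\},\qquad
\mathsf{OPT}_B=\max\{\mathsf{Rew}(\nu):\mathsf{CCV}^w(\nu)\le B\},
$$
with $\max\emptyset=-\infty$. The first is the hindsight benchmark. The benchmark of Sarkar and Sinha (2026) is $\mathsf{OPT}_0$.

### 2.2 Performance Metrics

Let $\mathsf{Regret}(\nu)=\mathsf{OPT}-\mathsf{Rew}(\nu)$. Whenever $\mathsf{OPT}_B$ is finite, put
$$
\mathsf{Gap}(B)=(\mathsf{OPT}-\mathsf{OPT}_B)^+=\min\{\mathsf{Regret}(\nu)^+:\mathsf{CCV}^w(\nu)\le B\}.
$$
The learner's distributions form an allocation $\pi$, which we evaluate by $\mathsf{Regret}(\pi)$ and $\mathsf{CCV}^w(\pi)$.

The window violation is the peak backlog of the usual virtual queue. It dominates the cumulative mean cost at every time, and it is at most the sum of the positive parts of the mean costs. The example in the introduction shows that this last sum can be linear in $T$ for every allocation with small regret.

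By the maximal Azuma–Hoeffding inequality, replacing conditional means by realized values changes both metrics by $O(\sqrt{T\log(2/\delta)})$ with probability $1-\delta$.

### 2.3 Online Regression Oracle

Before $a_t$ is drawn, two oracles output $\hat f_t,\hat g_t\in[-1,1]^K$. Let $e_{t,f}=\mathbb E_{a\sim\pi_t}(\hat f_t(a)-f^\star(x_t,a))^2$, and define $e_{t,g}$ likewise. We assume that for a known $U_T\ge1$, with probability at least $1-\delta$,
$$
\sum_t e_{t,f}\le U_T\qquad\text{and}\qquad\sum_t e_{t,g}\le U_T. \tag{1}
$$
For finite classes, $U_T$ is logarithmic in the class sizes and in $1/\delta$ (Foster and Rakhlin, 2023). We assume $KU_T\le T$, since otherwise our bounds are trivial. On the event (1), the analysis is deterministic, so comparators may be chosen after the interaction ends.

## 3 Preliminaries

### 3.1 Inverse Gap Weighting

For $\hat v\in\mathbb R^K$ and $\gamma>0$, the distribution $\mathsf{IGW}_\gamma(\hat v)$ gives action $a$ probability $1/(\lambda_0+2\gamma(\hat v(a)-\min_b\hat v(b)))$, where $\lambda_0\in[1,K]$ is the normalizer.

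**Lemma 1** (Foster and Rakhlin, 2020; in this form, Sarkar and Sinha, 2026, Section 3.1). *If $\pi=\mathsf{IGW}_\gamma(\hat v)$, then for all $v\in\mathbb R^K$ and $\nu\in\Delta_K$,*
$$\langle v,\pi-\nu\rangle\le \frac{K}{2\gamma}+\gamma\,\mathbb E_{a\sim \pi}(v(a)-\hat v(a))^2.$$

Our learner chooses a price $\lambda_t\ge0$ and plays
$$
\pi_t=\mathsf{IGW}_\gamma\Big(\frac{\lambda_t\hat g_t-\hat f_t}{1+\lambda_t}\Big),\qquad\gamma=\tfrac12\sqrt{KT/U_T}. \tag{2}
$$
Write $r_t=\langle f^\star(x_t),\pi_t\rangle$, $c_t=\langle g^\star(x_t),\pi_t\rangle$ and $\hat c_t=\langle\hat g_t,\pi_t\rangle$. The dual function of round $t$ is
$$h_t(u)=\max_a\{f^\star(x_t,a)-u\,g^\star(x_t,a)\}.$$

**Lemma 2.** *Let $E=3\sqrt{KTU_T}$. On the event (1), there are $\varepsilon_t,\varepsilon'_t\ge0$ with*
$$
h_t(\lambda_t)\le r_t-\lambda_tc_t+(1+\lambda_t)\varepsilon_t,\qquad|c_t-\hat c_t|\le\varepsilon_t',\qquad\sum_t(\varepsilon_t+\varepsilon_t')\le E. \tag{3}
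$$

*Proof.* Apply Lemma 1 with $v=(\lambda_tg^\star(x_t)-f^\star(x_t))/(1+\lambda_t)$. By convexity, the mean squared error is at most $e_{t,f}+e_{t,g}$. So we may take $\varepsilon_t=K/(2\gamma)+\gamma(e_{t,f}+e_{t,g})$, and these sum to at most $2\sqrt{KTU_T}$. By Cauchy–Schwarz, $\varepsilon'_t=\sqrt{e_{t,g}}$ is valid and sums to at most $\sqrt{TU_T}$. ∎

The rest of the analysis uses only (3).

### 3.2 A Price Controller Driven by Signs

The controller maintains a normalized price in $[0,1]$. It receives signs $s_1,\dots,s_n\in\{\pm1\}$, where $+1$ will mean overspending and $-1$ underspending. Its parameters are $\theta\in(0,1/12]$ and $N\ge\max\{n,1\}$. Set
$$
\psi(q)=\frac{\sinh(\theta q)}{N},\qquad H=\frac{\log(3N)}{\theta},\qquad\kappa=\frac\theta H.
$$
Then $H\ge12$ and $\kappa\le\theta^2$. The state consists of a price $p_i$, a center $\mu_i$ and a queue $q_i$, all zero for $i=1$. On receiving $s_i$, the controller sets
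$$
\mu_{i+1}=\mu_i+\kappa(p_i-\mu_i),\quad
p_{i+1}=\mathrm{clip}_{[0,1]}\big(\mu_{i+1}+\psi(q_i+s_i)\big),\quad
q_{i+1}=\psi^{-1}(p_{i+1}-\mu_{i+1}). \tag{4}
$$
The price thus takes small steps near the center and large steps far from it, while the center follows a moving average of the price. Since $p_i,\mu_i\in[0,1]$ and $\psi(H)\ge1$, we have $|q_i|\le H$.

Let $\omega_i=q_i+s_i-q_{i+1}$ be the amount removed from the queue by clipping. Define the *overflow* and the *activity* by
$$
A=\sum_{i\le n}\omega_i^+,\qquad M=1+\sum_{i\le n}|p_i-\mu_i|.
$$
For any finite sequence $v$, write $\mathrm{Var}(v)=\sum_i|v_{i+1}-v_i|$.

**Lemma 3.** *For every sign sequence,*
$$
\sum_{i\le n}|p_{i+1}-p_i|\le2\theta M,\qquad\sum_{i\le n}p_is_i\ge A-H-3\theta M. \tag{5}
$$
*Moreover, for all $v_1,\dots,v_n\in[0,1]$, with $Y=\sum_i\big(s_i(p_i-v_i)\big)^+$,*
$$
M\le8Y+\frac{3H}{\theta}\big(1+\mathrm{Var}(v)\big). \tag{6}
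$$

Here $Y$ counts the signs that push the price away from the reference price $v_i$, weighted by distance. By (6), only such signs, or movement of the reference, can keep the controller active.

*Proof.* Let $d_i=p_i-\mu_i=\psi(q_i)$. For $|y|\le1$ we have $\psi'(q_i+y)\le\theta e^\theta(|d_i|+1/N)$. Clipping is non-expansive, so
$$
|p_{i+1}-p_i|\le\kappa|d_i|+\theta e^\theta(|d_i|+1/N)\le2\theta(|d_i|+1/N).
$$
Summing and using $n\le N$ gives the first part of (5).

If $\omega_i>0$ then $p_{i+1}=1$, and if $\omega_i<0$ then $p_{i+1}=0$. Hence $p_{i+1}\omega_i=\omega_i^+$. The function $\Phi(q)=(\cosh(\theta q)-1)/(\theta N)$ is convex and non-negative, with $\Phi'=\psi$. The Lyapunov function $L_i=\Phi(q_i)+\mu_iq_i$ therefore satisfies
$$
L_{i+1}-L_i\le p_{i+1}(q_{i+1}-q_i)+\kappa d_iq_i\le p_{i+1}s_i-\omega_i^++\theta|d_i|.
$$
Since $L_1=0$ and $L_{n+1}\ge-H$, we get $\sum_ip_{i+1}s_i\ge A-H-\theta M$. Replacing $p_{i+1}$ by $p_i$ costs at most $2\theta M$. This proves (5).

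For (6), summation by parts gives
$$
\sum_iv_is_i=\sum_iv_i\omega_i+\sum_iv_i(q_{i+1}-q_i)\le A+H(1+\mathrm{Var}(v)).
$$
Let $X=\sum_i|p_i-v_i|$. The identity $|y|=2y^+-y$ and (5) yield
$$
X=2Y+\sum_i(v_i-p_i)s_i\le2Y+H(2+\mathrm{Var}(v))+3\theta M. \tag{7}
$$
Next, with $v_{n+1}=v_n$, the update of the center gives
$$
|\mu_{i+1}-v_{i+1}|\le(1-\kappa)|\mu_i-v_i|+\kappa|p_i-v_i|+|v_{i+1}-v_i|.
$$
Summing, $\sum_i|\mu_i-v_i|\le X+(1+\mathrm{Var}(v))/\kappa$. The triangle inequality then gives
$$M\le1+2X+(1+\mathrm{Var}(v))H/\theta.$$
Substitute (7) and use $6\theta\le1/2$ to obtain $M\le8Y+(1+\mathrm{Var}(v))(10H+2H/\theta)$. Finally, $10H\le H/\theta$. ∎

## 4 Algorithm Design and Analysis

**Comparison with Sarkar and Sinha (2026).** Their price is an increasing function of a non-decreasing queue. This suits a comparator that never transfers cost between rounds. A comparator that can transfer $B$ units gains up to $B$ times the total movement of the learner's price, so we must make the price settle. We update it only after the learner's net spending has changed by much more than $B$. The comparator cannot imitate such a change. The update therefore moves toward the hindsight-optimal price, unless the comparator is suboptimal or the oracles are inaccurate during that stretch.

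### 4.1 Construction of the Prices

A *run* has a price cap $\Lambda>0$, a width $W\ge2$ and controller parameters $\theta,N$. It starts with a fresh controller and an accumulator $z=0$. Each of its rounds proceeds as follows.

1. Set $\lambda_t=\Lambda p$, where $p$ is the controller's current price.
2. Play according to (2) and update the oracles.
3. Set $z\leftarrow z+\hat c_t$. If $|z|\ge W$, a *tick* occurs: let $s=\mathrm{sign}(z)$, set $z\leftarrow z-sW$, and pass $s$ to the controller.

The rounds after tick $i-1$, up to and including tick $i$, form *phase* $i$. Every phase starts with $|z|<1$, so
$$
s_i\sum_{t\in\text{phase }i}\hat c_t\ge W-1\ge W/2. \tag{8}
$$
In particular, a run has at most $2T/W$ ticks.

> **Algorithm 1.**
> **Input:** $B\ge0$, $\eta\in(0,1]$ and $R\in[\sqrt{KTU_T},\,T]$.
> Set $W=4B+2$, $\theta=\eta/100$, $N=1+2T/W$ and $F=2E+28WH$.
> **For** $j=0,1,2,\dots$ until round $T$: perform a run with cap $\Lambda_j=2^jR/F$, and end it at the first tick at which its overflow satisfies $WA\ge2F$.

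**Computation.** The oracles are never restarted. Beyond one $\mathsf{IGW}$ computation, each round updates a constant number of scalars. We have not optimized the constants.

### 4.2 Analysis: The Regret Decomposition Inequality

Fix a comparator $\nu$ with $\mathsf{CCV}^w(\nu)\le B$, and let $r_t^\circ$ and $c_t^\circ$ be its mean reward and cost in round $t$. Its backlog is $Z_0=0$, $Z_t=(Z_{t-1}+c_t^\circ)^+$. Put $b_t=Z_t-Z_{t-1}$. Then
$$
0\le Z_t\le B,\qquad b_t\ge c_t^\circ,\qquad r_t^\circ-ub_t\le h_t(u)\quad\text{for all }u\ge0. \tag{9}
$$

**Definition (Certificate).** A *certificate* for $\nu$ consists of non-negative numbers $(u_t,\Gamma_t,\zeta_t)_{t\le T}$ such that $\sum_t\zeta_t\le B$ and
$$
h_t(u_t)-r_t^\circ+u_tb_t\le\Gamma_t+u_t\zeta_t\qquad\text{for all }t. \tag{10}
$$

It says that $\nu$ is nearly optimal at the prices $u_t$. These prices may be arbitrarily large, and the algorithm never sees them. Every comparator has the *trivial certificate* $u_t=\zeta_t=0$, $\Gamma_t=2$.

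**Lemma 4.** *Let $\nu$ attain $\mathsf{OPT}_B$.*

*(a) It has a certificate with constant $u_t$ and $\sum_t\Gamma_t\le\mathsf{Gap}(B)$.*

*(b) For every $B'\ge B$, it has a certificate with $\sum_t\Gamma_t+\frac12(B'-B)\mathrm{Var}(u)\le\mathsf{OPT}_{B'}-\mathsf{OPT}_B$.*

*Proof.* Let $\sigma_t$ denote the left side of (10). It is non-negative by (9).

(a) If $\mathsf{OPT}$ is finite, linear programming duality gives $u\ge0$ with $\sum_th_t(u)=\mathsf{OPT}$. Otherwise $\sum_th_t(u)\to-\infty$ as $u\to\infty$. In both cases, some $u\ge0$ satisfies $\sum_th_t(u)\le\mathsf{OPT}_B+\mathsf{Gap}(B)$. For $u_t\equiv u$,
$$\sum_t\sigma_t\le\mathsf{Gap}(B)+uZ_T\le\mathsf{Gap}(B)+uB.$$
Distribute $\mathsf{Gap}(B)$ among the $\Gamma_t$, and $B$ among the $\zeta_t$, in proportion to $\sigma_t$. If all $\sigma_t$ vanish, take zeros.

(b) Duality for $\mathsf{OPT}_{B'}$ gives multipliers $y_I\ge0$, one per interval, such that $u_t=\sum_{I\ni t}y_I$ satisfies $\sum_th_t(u_t)+B'\sum_Iy_I=\mathsf{OPT}_{B'}$. We have $\sum_tu_tb_t\le B\sum_Iy_I$ and $\mathrm{Var}(u)\le2\sum_Iy_I$. Take $\Gamma_t=\sigma_t$ and $\zeta_t=0$. ∎

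For a run occupying the interval $J$, write
$$\mathsf{Reg}_J=\sum_{t\in J}(r_t^\circ-r_t),\qquad E_J=\sum_{t\in J}(\varepsilon_t+\varepsilon'_t),\qquad \Gamma_J=\sum_{t\in J}\Gamma_t,$$
and let $\mathrm{Var}_J(u)$ be the variation of $u$ within $J$.

**Proposition 5 (Regret Decomposition Inequality).** *Assume (3). Every run satisfies*
$$
\sum_{t\in I}\hat c_t\le W(A+3H)\quad\text{for every interval }I\subseteq J, \tag{11}
$$
$$
\mathsf{Reg}_J+\Lambda WA\le(1+\Lambda)E_J+\Lambda(B+W)(2H+5\theta M). \tag{12}
$$
*If $W\ge4B+2$, then for every certificate,*
$$
\Lambda WM\le16\big(\Gamma_J+(1+\Lambda)E_J\big)+\frac{4WH}{\theta}\big(\Lambda+\mathrm{Var}_J(u)\big). \tag{13}
$$

*Proof.* Let $z_t$ be the accumulator after round $t$, taken to be zero just before the run. Then $|z_t|<W$. Moreover, $\hat c_t$ equals $z_t-z_{t-1}$, plus $Ws_i$ if tick $i$ occurs in round $t$. Since $s_i=q_{i+1}-q_i+\omega_i$, any block of consecutive signs sums to at most $A+2H$. The sum in (11) is therefore at most $W(A+2H+2)$, which proves (11).

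*Proof of (12).* By (9) with $u=\lambda_t$, and by (3),
$$
r_t^\circ-r_t\le\lambda_t(b_t-c_t)+(1+\Lambda)\varepsilon_t. \tag{14}
$$
Replace $c_t$ by $\hat c_t$ and sum over $J$. With $y_t=Z_t-z_t$, this gives
$$
\mathsf{Reg}_J\le(1+\Lambda)E_J+\sum_{t\in J}\lambda_t(y_t-y_{t-1})-\Lambda W\sum_ip_is_i.
$$
We have $|y_t|\le B+W$. The price starts at zero, never exceeds $\Lambda$, and has variation at most $2\theta\Lambda M$ by (5). Summation by parts bounds the middle term by $\Lambda(B+W)(1+2\theta M)$. Applying the second part of (5) to the last term yields (12).

*Proof of (13).* By the definition of $h_t$ and by (10),
$$r_t-u_tc_t\le h_t(u_t)\le r_t^\circ-u_tb_t+\Gamma_t+u_t\zeta_t.$$
Adding this to (14) cancels the rewards:
$$
(\lambda_t-u_t)(c_t-b_t)\le\Gamma_t+u_t\zeta_t+(1+\Lambda)\varepsilon_t.
$$
Let $\bar u_t=\min\{u_t,\Lambda\}$. Then $\lambda_t-\bar u_t=\alpha_t(\lambda_t-u_t)$ for some $\alpha_t\in[0,1]$ with $\alpha_tu_t\le\Lambda$. Indeed, if $u_t\le\Lambda$ take $\alpha_t=1$, and otherwise take $\alpha_t=(\Lambda-\lambda_t)/(u_t-\lambda_t)\le\Lambda/u_t$. Multiply by $\alpha_t$ and replace $c_t$ by $\hat c_t$, using $|\lambda_t-\bar u_t|\le\Lambda$. This gives
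$$
(\lambda_t-\bar u_t)(\hat c_t-b_t)\le\xi_t:=\Gamma_t+\Lambda\zeta_t+(1+\Lambda)(\varepsilon_t+\varepsilon_t'). \tag{15}
$$

In phase $i$, choose a round $t_i$ that minimizes $s_i(\Lambda p_i-\bar u_t)$. Put $v_i=\bar u_{t_i}/\Lambda$ and $\beta_i=s_i(p_i-v_i)$. Suppose $\beta_i>0$. Throughout the phase we have $s_i(\lambda_t-\bar u_t)\ge\Lambda\beta_i$, so (15) gives $s_i(\hat c_t-b_t)\le\xi_t/(\Lambda\beta_i)$. By (8) and (9), the left sides sum over the phase to at least $W-1-B\ge W/2$. Hence, for every $i$,
$$
\Lambda W\beta_i^+\le2\sum_{t\in\text{phase }i}\xi_t.
$$
Summing over phases, $\Lambda WY\le2(\Gamma_J+\Lambda B+(1+\Lambda)E_J)$. Also, $\Lambda\mathrm{Var}(v)\le\mathrm{Var}_J(u)$. Substitute both bounds into (6) and use $16B\le WH/\theta$. ∎

### 4.3 Main Result

Write $\ell(y)=\log(2+T/y)$.

**Theorem 6.** *Run Algorithm 1, and let $B'=B+50WH/\eta=\widetilde O((B+1)/\eta^2)$. With probability at least $1-\delta$, the following bounds hold whenever some allocation has window violation at most $B$ on the realized contexts:*
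$$
\mathsf{OPT}_B-\mathsf{Rew}(\pi)\le\eta\min\{\mathsf{Gap}(B),\ \mathsf{OPT}_{B'}-\mathsf{OPT}_B\}+7R, \tag{16}
$$
$$
\mathsf{Regret}(\pi)\le(1+\eta)\,\mathsf{Gap}(B)+7R, \tag{17}
$$
$$
\mathsf{CCV}^w(\pi)\le3F\log_2\frac{40T}R+E
=O\Big(\Big(\frac{B+1}{\eta}\,\ell(B+1)+\sqrt{KTU_T}\Big)\ell(R)\Big). \tag{18}
$$

The choice $R=\sqrt{KTU_T}$ gives the bounds in the abstract. Taking also $B=0$ and $\eta=\sqrt{KU_T/T}$ recovers the $O(\sqrt{KTU_T})$ regret of Sarkar and Sinha (2026) against $\mathsf{OPT}_0$, with window violation $\widetilde O(\sqrt{KTU_T})$.

*Proof.* Work on the event (1). Fix any comparator $\nu$ with $\mathsf{CCV}^w(\nu)\le B$ and any certificate. Substitute (13) into (12), using $B+W\le5W/4$ and $100\theta=\eta\le1$. A run with cap $\Lambda$ then satisfies
$$
\begin{aligned}
\mathsf{Reg}_J+\Lambda WA&\le\eta\Gamma_J+25WH\,\mathrm{Var}_J(u)+2(1+\Lambda)E_J+28\Lambda WH\\
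&\le\eta\Gamma_J+25WH\,\mathrm{Var}_J(u)+2E_J+\Lambda F.
\end{aligned} \tag{19}
$$
Let $m$ be the index of the last run. Each run $j<m$ has $WA\ge2F$, so $\Lambda_j(F-WA)\le-2^jR$. For the last run this quantity is at most $2^mR$. These terms sum to at most $R$. Summing (19) over the runs and using $2E\le6R$ gives
$$
\mathsf{Rew}(\nu)-\mathsf{Rew}(\pi)\le\eta\sum_t\Gamma_t+25WH\,\mathrm{Var}(u)+7R. \tag{20}
$$
The two certificates of Lemma 4 now give (16). Adding $\mathsf{OPT}-\mathsf{OPT}_B\le\mathsf{Gap}(B)$ gives (17).

To count the runs, apply (19) to a run $j<m$ with the trivial certificate:
$$
-2T\le\mathsf{Reg}_J\le2T+2E-2^jR.
$$
Thus $2^jR\le10T$, and there are at most $\log_2(40T/R)$ runs.

One tick increases $A$ by at most $2H+1$, so every run has $WA\le2F+3WH$. By (11), the predicted cost on any interval inside a run is at most $2F+6WH\le3F$. Split an arbitrary interval at the run boundaries and use $\sum_t|c_t-\hat c_t|\le E$. This proves (18). ∎

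The theorem shows that one number describes the difficulty of a context sequence, up to logarithms and the cost of learning. Define
$$
D^\star=\min_\nu\max\{\mathsf{Regret}(\nu),\mathsf{CCV}^w(\nu)\}.
$$

**Corollary 7.** *On every sequence, every learner has $\max\{\mathsf{Regret}(\pi),\mathsf{CCV}^w(\pi)\}\ge D^\star$. Conversely, given $D\in[\sqrt{KTU_T},T]$, Algorithm 1 achieves*
$$\mathsf{Regret}(\pi)\le9D,\qquad\mathsf{CCV}^w(\pi)=O\big(D\log^2(2+T/D)\big)$$
*on the event (1), whenever $D^\star\le D$.*

*Proof.* The first claim holds because $\pi$ is an allocation. For the second, take $B=R=D$ and $\eta=1$, and note that $\mathsf{Gap}(D)\le D$. ∎

In particular, when $KU_T=o(T)$, a family of instances admits uniformly sublinear regret and window violation if and only if $D^\star=o(T)$ uniformly over the family.

We next specialize to the benchmark of the stochastic literature.

**Corollary 8.** *Let $\mathcal P$ be any context law, unknown to the learner, under which some stationary policy has non-positive average cost. There is a stationary policy $\pi^\circ$, optimal among these, with the following property. Let $\bar c\le0$ be its average cost, and suppose the realized contexts satisfy*
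$$
\Big|\sum_{t\in I}\big(\langle g^\star(x_t),\pi^\circ(x_t)\rangle-\bar c\big)\Big|\le B\qquad\text{for every interval }I. \tag{21}
$$
*Then, on the event (1), Algorithm 1 with $\eta=1$ and $R=\sqrt{KTU_T}$ earns at least $\mathsf{Rew}(\pi^\circ)-7\sqrt{KTU_T}$ and has window violation $\widetilde O(B+\sqrt{KTU_T})$.*

*Proof.* Consider the convex function $h(u)=\mathbb E_{\mathcal P}\max_a\{f^\star(x,a)-ug^\star(x,a)\}$ on $[0,\infty)$. Its one-sided derivatives are minus the average costs of the maximizing policies that break ties by lowest and by highest cost.

If $h$ has a minimizer $u$, a mixture $\pi^\circ$ of these two policies has $\bar c\le0$ and $u\bar c=0$. It is optimal by weak duality.

Otherwise the right derivative is always negative. Letting $u\to\infty$ gives $\mathbb E\min_ag^\star(x,a)\ge0$, and feasibility forces equality. The policy $\pi^\circ$ that minimizes cost and breaks ties by reward is then optimal, with $\bar c=0$. On the finitely many realized contexts, it maximizes $f^\star-ug^\star$ for all large $u$.

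In both cases, $h_t(u)=r_t^\circ-uc_t^\circ$ for all $t$, and $u\bar c=0$. Also, (21) gives $\mathsf{CCV}^w(\pi^\circ)\le B$. Take $u_t=u$ and $\Gamma_t=0$. If $u=0$, take $\zeta_t=0$. If $u>0$, take $\zeta_t=b_t-c_t^\circ$; then $\bar c=0$ and $\sum_t\zeta_t=\max_{0\le s\le T}\big(-\sum_{t\le s}c_t^\circ\big)\le B$. This is a certificate, so (20) and (18) apply. ∎

Condition (21) concerns a single scalar sequence. For i.i.d. contexts, it holds with $B=O(\sqrt{T\log(2/\delta)})$ with probability $1-\delta$. If an adversary then replaces $C$ contexts and moves every context by at most $w$ positions, $B$ grows by $O(C+w)$. The rates therefore remain $\widetilde O(\sqrt{KTU_T})$ for $C,w\le\sqrt T$. For a sequence of period $w$, condition (21) holds with $B=O(w)$, taking $\mathcal P$ uniform over one period.

### 4.4 Unknown $B$ and Hard Budgets

Suppose one unit of violation costs a given amount $\Lambda>0$ of reward. We can then fix the cap and double the width.

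> **Algorithm 2.**
> **Input:** $\Lambda>0$. Set $\theta=1/12$ and $N=T$.
> **For** $j=1,2,\dots$ until round $T$: perform a run with cap $\Lambda$ and width $W_j=2^j$, and end it at the first tick at which $M\ge60H$.

**Theorem 9.** *On the event (1), simultaneously for all $B\ge0$ with $\mathsf{OPT}_B$ finite, Algorithm 2 satisfies*
$$
\mathsf{Regret}(\pi)+\Lambda\,\mathsf{CCV}^w(\pi)\le O\Big(\mathsf{Gap}(B)+\Lambda(B+1)\log^2(3T)+(1+\Lambda)\sqrt{KTU_T}\Big).
$$

*Proof.* Use the comparator and certificate of Lemma 4(a), and let $m$ be the index of the last run. A tick increases $M$ by at most $1$. Hence every run has $M\le61H$ and $2H+5\theta M\le28H$. Summing (12) and $\Lambda$ times (11) over the runs gives
$$
\mathsf{OPT}_B-\mathsf{Rew}(\pi)+\Lambda\,\mathsf{CCV}^w(\pi)\le(1+2\Lambda)E+31\Lambda H(mB+2W_m).
$$
A run containing a tick has $W_j\le T$, so $m\le1+\log_2T$.

If $m\ge2$ and $W_{m-1}\ge4B+2$, apply (13) to run $m-1$, which has $M\ge60H$. This gives $12\Lambda HW_{m-1}\le16(\mathsf{Gap}(B)+(1+\Lambda)E)$. In all other cases $W_m\le8B+4$. Therefore
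$$
\Lambda HW_m\le\Lambda H(8B+4)+\tfrac83\big(\mathsf{Gap}(B)+(1+\Lambda)E\big).
$$
To finish, use $H=12\log(3T)$ and $\mathsf{OPT}\le\mathsf{OPT}_B+\mathsf{Gap}(B)$. ∎

**Corollary 10 (Knapsack).** *Suppose each action consumes an amount in $[0,1]$ of a budget $\rho T$, where $\rho\in(0,1]$, and a null action has zero reward and zero consumption. Define cost as consumption minus $\rho$. Run Algorithm 2 with $\Lambda=1/\rho$, and switch to the null action once less than one unit of budget remains. The budget is never exceeded, and with probability at least $1-2\delta$,*
$$
\mathsf{Regret}(\pi)\le O\Big(\min_{B\ge0}\Big\{\mathsf{Gap}(B)+\frac{(B+1)\log^2(3T)}\rho\Big\}+\frac{\sqrt{KTU_T}+\sqrt{T\log(1/\delta)}}\rho\Big).
$$

*Proof.* Let $\tau$ be the last round before the switch, with $\tau=T$ if there is none. Define an allocation $\pi'$ by continuing Algorithm 2 after round $\tau$ on the realized contexts, using exact maximizers of $f^\star-\lambda_tg^\star$ and exact costs. Then (3) still holds, so Theorem 9 applies to $\pi'$. Also, $\mathsf{Rew}(\pi)\ge\mathsf{Rew}(\pi')-(T-\tau)$.

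If $\tau<T$, the realized cost up to round $\tau$ exceeds $\rho(T-\tau)-1$. By the maximal Azuma–Hoeffding inequality, with probability $1-\delta$,
$$T-\tau\le\Lambda\big(\mathsf{CCV}^w(\pi')+1+\sqrt{8T\log(1/\delta)}\big).$$
Combining these bounds proves the claim. ∎

## 5 Lower Bounds

The term $\sqrt{KTU_T}$ is already present without constraints (Foster and Rakhlin, 2020). The remaining losses arise even when the model is known and there is no noise.

Part (a) below adapts the random-walk construction of Braverman et al. (2025). Part (b) uses the increasing-reward instances familiar from adversarial knapsack problems (Immorlica et al., 2022). Part (c) uses the orthogonal-vector adversary of balancing games (Spencer, 1977).

**Theorem 11.** *Let $B\ge1$ be an integer. Each statement holds in a suitable known, noiseless model with obliviously chosen contexts. The learner's metrics are taken in expectation.*

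*(a) Let $V\ge B$, $T\ge64V^2/B$ and $\sigma\in(0,1]$. If a learner has window violation at most $V$ on every sequence, then on some sequence with $\mathsf{Gap}(B)\le\sigma T$,*
$$\mathsf{OPT}_B-\mathsf{Rew}(\pi)\ge\frac{B}{64V}\,\sigma T.$$

*(b) Let $m\ge1$ satisfy $n:=\lfloor T/(m+1)\rfloor\ge B$. If a learner has regret at most $n4^{-m}$ on every sequence with $\mathsf{Gap}(B)=0$, then its window violation is at least $mB/3$ on one of them.*

*(c) Suppose there are two constraints and $T\ge2B$. For every learner there is a sequence on which a hindsight-optimal allocation has window violation at most $2B$ in both constraints, while the learner's regret or one of its two total costs is at least $\sqrt{BT}/26$. This holds even though every context has an action with cost $-1/2$ in both constraints.*

Part (a) shows that the factor $\eta$ in (16) requires violation $\Omega(B/\eta)$ for large $T$. Part (b) forces violation $\Omega(B\log T)$ when $B$ and the regret are at most $T^{1-c}$ for a constant $c>0$.

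*Proof.* Replace each $\pi_t$ by its expectation given the contexts so far. This preserves expected rewards and costs, and by convexity it does not increase the expected window violation. We may therefore assume that $\pi_t$ is a deterministic function of $x_1,\dots,x_t$. Unused rounds are filled with a context in which the first two actions have zero reward and zero cost.

(a) Let $n=\lceil2V/B\rceil$. At context $x\in\{0,\dots,n\}$, the two actions have costs $\pm1$ and rewards $\pm\sigma x/n$. Let $X_1$ be uniform, and let $X_{k+1}$ equal $X_k\pm1$ with equal probability, clipped to $[0,n]$. Every $X_k$ is then uniform. Present $X_k$ for $B$ rounds, for $k=1,\dots,L=\lfloor T/B\rfloor$. We always have $\mathsf{Gap}(B)\le\sigma T$.

Let $Z_0=Z_L=0$ and $Z_k=B\,\mathbf 1\{X_{k+1}<X_k\}$ for $0<k<L$. A clairvoyant can spend $Z_k-Z_{k-1}$ evenly over block $k$, with window violation at most $B$. Summation by parts gives
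$$
\mathbb E\,\mathsf{OPT}_B\ge\frac\sigma n\sum_{k<L}\mathbb E[Z_k(X_k-X_{k+1})]=\frac{\sigma B(L-1)}{2(n+1)}.
$$
Let $Q_k\in[0,V]$ be the learner's backlog after block $k$, which is a function of $X_1,\dots,X_k$. Its cost in block $k$ is at most $Q_k-Q_{k-1}$. Since $\mathbb E[X_k-X_{k+1}\mid X_1,\dots,X_k]\le\frac12\mathbf 1\{X_k=n\}$,
$$
\mathbb E\,\mathsf{Rew}(\pi)\le\frac\sigma n\,\mathbb E\Big[X_LQ_L+\sum_{k<L}Q_k(X_k-X_{k+1})\Big]\le\sigma V+\frac{\sigma V(L-1)}{2n(n+1)}.
$$
We have $V/n\le B/2$, $n+1\le4V/B$ and $B(L-1)\ge T/2$. The expected difference is therefore at least $\sigma TB/(32V)-\sigma V\ge\sigma TB/(64V)$. Some sequence achieves at least this value.

(b) At context $j\in[m]$, one action is null and the other has reward $4^{j-m}$ and cost $B/n$. Sequence $j$ presents contexts $1,\dots,j$ for $n$ rounds each. It continues with $n$ rounds in which both actions have reward $0$ and cost $-B/n$. On this sequence, $\mathsf{OPT}=\mathsf{OPT}_B=n4^{j-m}$.

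Let $y_j$ be the fraction of the offers at context $j$ that the learner accepts. It is the same on sequences $j,\dots,m$. The earlier contexts supply reward at most $n4^{j-m}/3$. The regret bound on sequence $j$ thus gives $1-y_j-1/3\le4^{-j}$, so $y_j\ge1/3$. On sequence $m$, the first $mn$ rounds cost at least $mB/3$.

(c) A context is a pair $(e,e')$ of vectors in the unit disc of $\mathbb R^2$. Actions 1 and 2 have cost vectors $e$ and $e'$, and the reward of each is the average of its two costs. Action 3 has cost $(-\frac12,-\frac12)$ and reward $-1$. An allocation with total cost $(C_1,C_2)$ and total mass $w$ on action 3 earns $(C_1+C_2-w)/2$. Hence $\mathsf{OPT}\le0$.

Let $Q$ be the cumulative cost vector that the learner would have if its mass on action 3 were moved to action 1. Build the sequence in $\lfloor T/(2B)\rfloor$ epochs. In each epoch, choose a unit vector $e\perp Q$ and present $(e,-e)$ for $B$ rounds. This changes $Q$ by $ye$ for some $y\in\mathbb R$. Choose $s\in\{\pm1\}$ with $sy\ge0$ and present $(se,se)$ for $B$ rounds. Each epoch increases $\|Q\|_2^2$ by at least $B^2$, so at the end $\|Q\|_2\ge\sqrt{BT}/2$.

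A clairvoyant takes the cost $-se$ in the first half of each epoch and $se$ in the second. Its total cost and reward are zero, so it is optimal. Its window violation is at most $2B$ in each coordinate.

Finally, let $D$ be the largest of the learner's regret, $C_1$ and $C_2$. From $2\,\mathsf{Regret}(\pi)=w-C_1-C_2$ we get $w\le4D$ and $|C_1|,|C_2|\le3D$. Thus $\|Q\|_\infty\le3D+\frac32w\le9D$, and $D\ge\sqrt{BT}/(18\sqrt2)\ge\sqrt{BT}/26$. ∎

## 6 Conclusion

With one long-term constraint, knowledge of the future helps little once violation is measured on windows. On every context sequence, a learner with a regression oracle matches a clairvoyant's regret up to a factor $1+\eta$ and its violation up to a factor $O(\eta^{-1}\log^2T)$, apart from the usual cost of learning. With two constraints, the separation between the learner and the clairvoyant is polynomial in $T$. The exact logarithmic factor remains open: our lower bounds force the violation to grow by $\Omega(\eta^{-1}+\log T)$, while our algorithm uses $O(\eta^{-1}\log^2T)$.
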